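# THE SUPPORT OF A LEAST FAVORABLE CONTAMINATION: A SHARP SPACING THRESHOLD

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Let $\nu_0$ minimize the Fisher information of $\Phi*((1-\varepsilon)\Pi_0+\varepsilon\nu)$, where $\Pi_0$ is a given prior for a normal mean. Bickel and Collins proved that $\nu_0$ is supported on isolated points. We find how much more can be said without assumptions on $\Pi_0$. Every increasing sequence of support points satisfies $\limsup\gamma_n(\gamma_{n+1}-\gamma_n)\ge 8\pi$, and this constant is best possible for every $\varepsilon\in(0,1)$. Conversely, suppose a distribution has a finite moment of $e^{\theta^2}$ and an isolated set of support points which, on each half line, is finite or satisfies $\liminf\gamma_n(\gamma_{n+1}-\gamma_n)>8\pi$. Then for each sufficiently small $\varepsilon$ it is exactly least favorable for some $\Pi_0$ with a continuous density.

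## 1. INTRODUCTION

Let $X$ be $N(\theta,1)$ and estimate $\theta$ with quadratic loss. Write $\phi_t$ for the $N(0,t)$ density and $\phi=\phi_1$. For a nonzero finite measure $\Pi$, of mass $|\Pi|$, put

$$f=\phi*\Pi,\qquad \psi=-f'/f,\qquad I(\Pi)=\int (f')^2/f. \tag{1.1}$$

The Bayes rule is $x-\psi(x)$. By identities of Stein (1981) and Brown (1971), its risk function $R_\Pi$ satisfies

$$R_\Pi=1+\phi*(\psi^2-2\psi'),\qquad \int R_\Pi\,d\Pi=|\Pi|-I(\Pi). \tag{1.2}$$

Fix a probability measure $\Pi_0$ and $0<\varepsilon<1$. A *least favorable contamination* is a solution $\nu_0$ of

$$\text{minimize } I\big((1-\varepsilon)\Pi_0+\varepsilon\nu\big)\quad\text{over } \nu\ge0,\ |\nu|\le1, \tag{1.3}$$

any missing mass being placed at $\pm\infty$. The associated Bayes rule solves the problem of Hodges and Lehmann (1952) and Efron and Morris (1971): minimize the Bayes risk under $\Pi_0$ subject to a bound on the maximum risk. The bound is attained on the support of $\nu_0$.

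Problem (1.3) is example (ii)b) of Bickel and Collins (1982), who used analyticity to show that the support has no finite accumulation point. The case of a point mass $\Pi_0$ was studied by Mallows (1978), Bickel (1983) and Johnstone (1994). Marazzi (1980) and Koenker and Gu (2026) treat other base priors, the latter by convex programming. For the related problem of a mean in $[-T,T]$, Barletta and Dytso (2026) bound the number of atoms from below. For (1.3) with arbitrary $\Pi_0$ we know of no restriction on the support beyond discreteness, and of no converse.

We ask which discrete sets occur. Call a set without finite accumulation points *widely spaced* if its positive points are finite in number or, listed increasingly, satisfy

$$\liminf\gamma_n(\gamma_{n+1}-\gamma_n)>8\pi, \tag{1.4}$$

and the same is true of its reflection. We prove the following.

(i) For all $\Pi_0$ and $\varepsilon$, no increasing sequence of support points has $\limsup\gamma_n(\gamma_{n+1}-\gamma_n)<8\pi$. Nor can it have $\gamma_n\sim c\sqrt n$ with $c<4\sqrt\pi$.

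(ii) Every probability measure with widely spaced support and $\int e^{\theta^2}d\nu<\infty$ solves (1.3), for each sufficiently small $\varepsilon$ and a suitable $\Pi_0$ with a continuous density.

(iii) For every $\varepsilon\in(0,1)$, every widely spaced set is the support of $\nu_0$ for some $\Pi_0$, up to finitely many points.

The critical case $8\pi$, and irregular sets whose gaps fluctuate across it, are not settled in general.

A threshold of the form (1.4) occurs in the work of Kulikov, Nazarov and Sodin (2023) on Fourier uniqueness, and we borrow their general plan. Dense zeros force Gaussian decay, the Phragmén–Lindelöf indicator then gives the constant, and sparse sets are handled by constructing entire functions. Their problem is linear, whereas $R_\Pi$ depends nonlinearly on $\Pi$. Most of the work below goes into showing that the nonlinear terms do not affect the constant.

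Section 2 proves (i). Section 3 constructs the examples in (ii) and (iii).

## 2. THE GENERAL RESULT

Throughout, $z=x+iy$, and $C$ denotes constants that may change from line to line. Given a number $k$, define

$$W_\Pi=k^2-\psi^2+2\psi',\qquad H_\Pi=\phi*W_\Pi=1+k^2-R_\Pi. \tag{2.1}$$

Direct differentiation shows that replacing $f$ by $f\cdot(1+\eta)$ replaces $W$ by

$$W-2(\eta''-\psi\eta')+N(\eta),\qquad N(\eta)=\frac{2\eta(\eta''-\psi\eta')}{1+\eta}+\frac{(\eta')^2}{(1+\eta)^2}. \tag{2.2}$$

The following optimality condition is standard (Hodges and Lehmann, 1952; Bickel and Collins, 1982).

**Lemma 1:** *Let $\Pi=(1-\varepsilon)\Pi_0+\varepsilon\nu$. If $\nu\neq0$ solves (1.3), then $R_\Pi$ is bounded and equals its supremum on the support of $\nu$. Conversely, a probability measure $\nu$ with this property is the unique solution.*

**Proof:** Let $\Pi_1=(1-\varepsilon)\Pi_0+\varepsilon|\nu|\delta_\theta$ and $\Pi^t=(1-t)\Pi+t\Pi_1$. If $\nu$ is optimal, then

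$$\int R_\Pi\,d\Pi\ge\int R_{\Pi^t}\,d\Pi^t\ge(1-t)\int R_\Pi\,d\Pi+t\int R_{\Pi^t}\,d\Pi_1.$$

Fatou's lemma as $t\downarrow0$ gives $R_\Pi(\theta)\le|\nu|^{-1}\int R_\Pi\,d\nu$ for all $\theta$. Since $R_\Pi$ is continuous, the first assertion follows.

For the converse, note that $\sup R_\Pi>1$, because $X$ is the unique minimax rule and $\psi\not\equiv0$. Hence any competitor $\Pi'$ in (1.3) satisfies

$$I(\Pi')\ge\int(1-R_\Pi)\,d\Pi'\ge\int(1-R_\Pi)\,d\Pi=I(\Pi).$$

Equality forces $\Pi'$ to have the same Bayes rule and the same mass as $\Pi$, so that $\Pi'=\Pi$. □

Assertion (i) is therefore contained in a statement about arbitrary Bayes rules.

**Theorem 1:** *Let $\Pi$ be a probability measure with $\sup R_\Pi=1+k^2<\infty$, and let $Z=\{\theta:R_\Pi(\theta)=1+k^2\}$.*

*(a) The number of points of $Z$ in $[-T,T]$ is $O(T^2)$.*

*(b) If $Z$ contains points $0<\gamma_1<\gamma_2<\cdots$ with $\gamma_n/\sqrt n\to c\in(0,\infty)$, then $c\ge4\sqrt\pi$.*

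*(c) Every strictly increasing sequence in $Z$ satisfies $\limsup\gamma_n(\gamma_{n+1}-\gamma_n)\ge8\pi$.*

**Remark 2.1.** The representation $H=\phi*W$ allows growth $e^{y^2/2}$ off the real axis. That alone leads to the constant $\sqrt{8\pi}$ in (b). However, $\Pi$ is smoothed twice on the way to $H$, once before the nonlinear map $f\mapsto W$ and once after it. We show that near the positive axis $H$ is governed by a linearization, whose growth is only $e^{y^2/4}$. The extremal function for this growth is $e^{-\theta^2/8}\sin^2(\theta^2/16)$, which has double zeros at $\sqrt{16\pi n}$.

We use three facts. For (E.1) see Levin (1964, Ch. I). For (E.2) see Boas (1954, Ch. 8) and Levinson (1940, Ch. VII). Fact (E.3) is a direct computation.

**(E.1)** Let $g\not\equiv0$ be entire with $|g(z)|\le Ce^{C|z|^2}$, and let $h_g(\omega)=\limsup_{r\to\infty} r^{-2}\log|g(re^{i\omega})|$ be its indicator.

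- $h_g$ is finite and continuous, and $h_g(0)+h_g(\pi/2)\ge0$.
- $\log|g(re^{i\omega})|\le(h_g(\omega)+o(1))r^2$ uniformly in $\omega$.
- For large $r$, some circle $|z|=r'\in[r,2r]$ has $\log|g|\ge-Cr^2$ on it.
- A bound $h_g\le A\cos2\omega+B\sin2\omega$ at both ends of an interval shorter than $\pi/2$ holds throughout the interval. This convexity property also holds for functions of the same growth in a sector.

**(E.2)** If $0<\lambda_1<\lambda_2<\cdots$ and $n/\lambda_n\to d$, then $P(w)=\prod(1-w^2/\lambda_n^2)$ satisfies

$$\log|P(w)|\le\pi d\,|\mathrm{Im}\,w|+o(|w|),$$

with equality along each nonreal ray from $0$. If also $\lambda_{n+1}-\lambda_n\ge s>0$, then $\log|P(w)|\ge-o(|w|)$ outside the discs of radius $s/8$ about the zeros. Applying the minimum principle to $P(w)/(w-\lambda_n)$ in these discs gives, for each $\tau>0$,

$$|P(w)|\ge c_\tau e^{-\tau w}\min\{1,\operatorname{dist}(w,\{\lambda_n\})\},\qquad w\ge0. \tag{2.3}$$

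**(E.3)** If $w$ is bounded and $w(x)=O(e^{-ax^2})$ as $x\to+\infty$, then $\phi*w(\theta)=O(e^{-a\theta^2/(1+2a)})$ as $\theta\to+\infty$.

We also need the classical inversion formula for Gaussian convolution. If $g$ is entire and $|g(z)|\le Ce^{\rho y^2}$ with $\rho<1/(2t)$, put

$$g^{[t]}(x)=(2\pi t)^{-1/2}\int e^{(p+iy-x)^2/2t}\,g(p+iy)\,dy. \tag{2.4}$$

By Cauchy's theorem this does not depend on the real number $p$. The choice $p=x$ shows that $g^{[t]}$ is bounded and, by the mean value property, that $\phi_t*g^{[t]}=g$. It is the only bounded continuous solution of this equation.

**Lemma 2:** *Suppose (2.4) applies with $t=1$. Let $\alpha,\beta\in[0,\frac12]$ and $\sigma>0$, and suppose that*

$$\log|g(z)|\le y^2/4-(\alpha x-\beta|y|)_+^2-\sigma|z|^2\qquad(x\ge0).$$

*Then $|g^{[1]}(x)|\le C_\sigma e^{-ax^2}$ for $x\ge0$, where $a=\alpha^2/(1+4\beta^2-2\alpha^2)$. If $-\sigma|z|^2$ is replaced by $o(|z|^2)$, then $|g^{[1]}(x)|\le e^{-(a-o(1))x^2}$ as $x\to+\infty$.*

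**Proof:** Let $a_0=\alpha^2/(1+4\beta^2)$. For $p\ge0$ we have $y^2/4+(\alpha p-\beta|y|)_+^2\ge a_0p^2$. Take $p=x/(1-2a_0)$ in (2.4), so that $(p-x)^2/2-a_0p^2=-ax^2$. The factor $e^{-\sigma y^2}$ makes the integral converge. In the second case use an arbitrarily small part of $y^2/4$ for this purpose. □

**Proof of Theorem 1:** Drop the subscript $\Pi$. As noted in Lemma 1, $\sup R>1$, so we take $k>0$.

The Bayes rule is nondecreasing. Considering $X\ge\theta$ or $X\le\theta$ therefore gives $R(\theta)\ge\psi(\theta)^2/2$, so $\psi$ is bounded (compare Brown, 1971). Also

$$|f(x+iy)|\le e^{y^2/2}f(x). \tag{2.5}$$

Thus the functions $\zeta\mapsto f(x+\zeta)/f(x)$ are uniformly bounded on the unit disc and equal $1$ at its center. It follows that $W$ is analytic and bounded in a strip $|y|\le y_0$, with $0<y_0\le1$.

The function $H$ is entire and $|H(z)|\le Ce^{y^2/2}$. It is not identically zero, since $\int H\,d\Pi=k^2+I(\Pi)$. Jensen's formula gives (a).

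Now assume the hypothesis of (b), and put $d=c^{-2}$.

*Step 1: the zeros produce a corner in the indicator.* Let $P$ be the product in (E.2) with $\lambda_n=\gamma_n^2$. Since $H\ge0$ on the real line, its real zeros are at least double. Hence $E(z)=H(z)/P(z^2)^2$ is analytic in $|\arg z|\le\pi/4$.

We have $|P(z^2)|\ge1$ on the boundary rays, and (E.1) bounds $P(z^2)$ from below on circles. The maximum principle gives $|E|\le Ce^{C|z|^2}$ in the sector. By (E.2),

$$h_E(0)\ge h_H(0),\qquad h_E(\pm\omega)=h_H(\pm\omega)-2\pi d\sin2\omega\quad(0<\omega<\pi/4).$$

Convexity gives $h_E(\omega)+h_E(-\omega)\ge2h_E(0)\cos2\omega$. Therefore

$$h_H(\omega)+h_H(-\omega)-2h_H(0)\cos2\omega\ \ge\ 4\pi d\sin2\omega. \tag{2.6}$$

Since $h_H(\pm\omega)\le\frac12\sin^2\omega$, small values of $\omega$ show that $h_H(0)<0$. So there is $c_1>0$ with

$$|H(x+iy)|\le Ce^{-c_1x^2}\qquad(x\ge0,\ |y|\le c_1x). \tag{2.7}$$

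*Step 2: the marginal has an exponential tail.* Put

$$w_x(\xi)=\int W(x+t)\phi(t)e^{i\xi t}\,dt=e^{-\xi^2/2}H(x+i\xi).$$

Fourier inversion at $t=0$ and (2.7) give

$$|W(x)|\le Ce^{-c_1x^2}+\int_{|\xi|>c_1x}|w_x(\xi)|\,d\xi,\qquad x\ge0. \tag{2.8}$$

Moving the contour to $\mathrm{Im}\,t=y_0\operatorname{sgn}\xi$ gives $|w_x(\xi)|\le Ce^{-y_0|\xi|}$. So $W$ decays exponentially at $+\infty$.

The function $\sqrt f$ solves $4u''=(k^2-W)u$. This equation has the solution $e^{-kx/2}v(x)$, where $v$ is the solution, bounded on $[0,\infty)$, of the Volterra equation

$$v(x)=1-\frac1{4k}\int_x^\infty(1-e^{-k(t-x)})W(t)v(t)\,dt.$$

Independent solutions grow like $e^{kx/2}$. Since $f$ is integrable, there is $C_0>0$ such that

$$f(x)=C_0e^{-kx}(1+\eta(x)),\qquad |\eta(x)|\le C\int_x^\infty|W|\quad(x\ge0). \tag{2.9}$$

The first equation defines $\eta$ as an entire function, bounded on the whole real line. By (2.5), $|\eta(z)|\le Ce^{y^2/2}$. Formula (2.2), applied to $e^{-kx}$, gives

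$$W=g+N(\eta),\qquad g=-2(\eta''-k\eta'), \tag{2.10}$$

where $\psi$ is replaced by $k$ in $N$.

*Step 3: the error $\eta$ has Gaussian decay.* We claim that there are $Y_0,c_2>0$ such that, whenever $Y_0\le Y\le c_2x_0$,

$$|\eta|\le e^{-Y^2}\text{ on }[x_0,\infty)\quad\Longrightarrow\quad|\eta|\le e^{-4Y^2}\text{ on }[x_0+5Y,\infty). \tag{2.11}$$

Let $r=sY$, with $s\le1/2$ to be chosen, and let $x\ge x_0+Y$. Apply the two-constants theorem in the upper and lower halves of the disc $|z-x|\le2r$. For an absolute constant $c_3>0$,

$$\log|\eta(z)|\le-c_3Y^2+2s^2Y^2+C\qquad(|z-x|\le3r/2).$$

Fix $s$ small and then $Y_0$ large, so that $r\ge1$ and $|\eta|\le1/2$ on these discs. By (2.10) and Cauchy's estimates, $W$ is analytic on the half strip $\mathrm{Re}\,z\ge x_0+Y$, $|\mathrm{Im}\,z|\le r$, with a bound independent of $x_0$ and $Y$.

Put $l=x-x_0-Y$. For $\xi>0$, let the contour defining $w_x(\xi)$ run at height $y_0$ while $\mathrm{Re}\,t<-l$, rise vertically to height $r$, and continue at that height. Reflect it for $\xi<0$. This gives

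$$|w_x(\xi)|\le Ce^{Y^2}\big(e^{-r|\xi|}+e^{-l^2/2-y_0|\xi|}\big).$$

Insert this in (2.8) and then in (2.9). For $x\ge x_0+5Y$ we obtain

$$|\eta(x)|\le C\big(e^{-c_1x_0^2}+e^{Y^2-c_1sYx_0}+e^{-7Y^2}\big).$$

This proves (2.11) if $c_2$ is small and $Y_0$ is large.

For every large $x_0$, the hypothesis of (2.11) holds with $Y=Y_0$. Iterate, doubling $Y$ each time, until $Y$ first exceeds $c_2x_0$. The left endpoint moves by at most $10c_2x_0$ in total. Hence

$$|\eta((1+10c_2)x_0)|\le e^{-c_2^2x_0^2}.$$

By (E.1) and Cauchy's estimates, $\eta'$, $\eta''$ and $g$ also have Gaussian decay at $+\infty$.

*Step 4: the linear term dominates.* Let $L=\phi*g$. It is not identically zero, for otherwise $g\equiv0$, then $\eta\equiv0$, and $f$ is not integrable.

Since $e^{kx}\phi(x-\theta)=e^{k\theta+k^2/2}\phi(x-\theta-k)$, we have $1+\eta=\phi*m$ for a positive measure $m$. So $1+\phi*\eta=\phi_2*m$, whose modulus at $x+iy$ is at most $e^{y^2/4}\phi_2*m(x)\le Ce^{y^2/4}$. Hence

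$$|L(z)|\le Ce^{(|y|+1)^2/4},\qquad h_L(\omega)\le\tfrac14\sin^2\omega.$$

Write $h_L(0)=-b$. By Step 3, (E.3) and (E.1), $0<b\le1/4$. Put $\alpha=\sqrt b$ and $\beta=\sqrt{1/4-b}$. Then

$$-b\cos2\omega+\alpha\beta\sin2\omega=\tfrac14\sin^2\omega-(\alpha\cos\omega-\beta\sin\omega)^2.$$

This function bounds $h_L(\pm\omega)$ at $\omega=0$ and at $\omega_0=\arctan(\alpha/\beta)$. By convexity,

$$h_L(\pm\omega)\le-b\cos2\omega+\alpha\beta\sin2\omega\qquad(0\le\omega\le\omega_0). \tag{2.12}$$

If $b=1/4$, apply this argument with smaller values of $b$ and pass to the limit.

Thus $L$ satisfies the second form of the hypothesis of Lemma 2, and $L^{[1]}=g$. It follows that

$$|g(x)|\le e^{-(a-o(1))x^2},\qquad a=\frac{b}{2-6b}.$$

Since $\eta'(x)=\frac12\int_0^\infty e^{-ks}g(x+s)\,ds$, the same bound holds for $\eta$, $\eta'$ and $\eta''$. So $N(\eta)=W-g$ is bounded on the real line, and $|N(\eta)|\le e^{-(2a-o(1))x^2}$ at $+\infty$. By (E.3), either $H\equiv L$ or

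$$h_{H-L}(0)\le-\frac{2a}{1+4a}=-\frac b{1-b}<-b=h_L(0). \tag{2.13}$$

Indicators are continuous, so $h_H=h_L$ near $\omega=0$. Combining (2.6) and (2.12),

$$4\pi d\le2\alpha\beta\le\alpha^2+\beta^2=\tfrac14.$$

Thus $c^2\ge16\pi$, which is (b).

Finally, suppose (c) fails. By (a), $\gamma_n\to\infty$, so $\gamma_{n+1}^2-\gamma_n^2<\Delta$ for some $\Delta<16\pi$ and all large $n$. For each large $j$ choose one $\gamma_n^2$ in $[j\Delta,(j+1)\Delta)$. The resulting sequence contradicts (b), with $c=\sqrt\Delta$. □

## 3. EXAMPLES

Call $S\subset\mathbb R$ *thin* if, apart from finitely many points, it is contained in $\{\gamma_n^+\}\cup\{-\gamma_n^-\}$, where each of the two positive sequences satisfies

$$\lim\gamma_n/\sqrt n\in(4\sqrt\pi,\infty),\qquad\inf_n(\gamma_{n+1}^2-\gamma_n^2)>0. \tag{3.1}$$

**Theorem 2:** *Let $\nu$ be a probability measure with thin support $S$ and $\int e^{\theta^2}d\nu<\infty$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, $\nu$ is the unique solution of (1.3) for some $\Pi_0$ with a positive continuous density.*

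**Theorem 3:** *Let $S$ be thin and let $\varepsilon\in(0,1)$. There is a probability measure $\Pi_0$ for which the support of the unique solution of (1.3) differs from $S$ by finitely many points.*

**Remark 3.1.** Widely spaced sets are thin. Under (1.4), the gaps between the squares $\gamma_n^2$ eventually exceed some $\Delta>16\pi$. Each remote interval $[j\Delta,(j+1)\Delta)$ then contains at most one square. Adding the midpoints of the empty intervals produces the squares of a sequence satisfying (3.1). This gives (ii) and (iii) of Section 1. Taking $S=\{c\sqrt n\}$ with $c>4\sqrt\pi$ shows that the order in Theorem 1(a) and the constants in (b) and (c) are sharp for every $\varepsilon$.

**Remark 3.2.** By Theorem 2, every finitely supported distribution is a least favorable contamination. Bickel and Collins prove that the support is infinite when $\Pi_0$ is a point mass, and remark that their proof extends to general $\Pi_0$. That conclusion needs a condition on $\Pi_0$: by Theorem 3 it can fail at every $\varepsilon$.

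Both constructions perturb a measure with exactly exponential tails. For Theorem 2 a very flat double exponential will do. For Theorem 3 we first need a measure that has most of its mass where its risk is largest.

**Lemma 3:** *Given $\varepsilon\in(0,1)$, there are $k\in(0,1]$, $D>0$ and a finite measure $\Pi_*$, with density $c_*e^{-k|\theta|}$ on $|\theta|>D$ for some $c_*>0$, such that $H_{\Pi_*}\ge0$, the zero set $Z_*$ of $H_{\Pi_*}$ is finite, and $\Pi_*(Z_*)>\varepsilon|\Pi_*|$.*

**Proof:** Let $\Pi^D=\delta_0+\frac k2e^{-k||\theta|-D|}d\theta$, which has mass at most $3$. Let $\nu_D$ minimize $I(\Pi^D+\nu)+k^2|\nu|$ over finite measures on $[-D,D]$. It exists by compactness and lower semicontinuity. Put $\Pi_*=\Pi^D+\nu_D$. The derivative of the objective in a direction $\mu$ is $\int H_{\Pi_*}d\mu$. Hence $H_{\Pi_*}\ge0$ on $[-D,D]$, with equality on the support of $\nu_D$.

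*Choice of $k$.* Fix $s>0$ with $1-3\pi s>\varepsilon$. Let $\nu'$ have density $\sqrt T(1-|\theta|/T)_+^2$. As $T\to\infty$,

$$I(\delta_0+\nu')\le2\int\frac{(\phi')^2}{\phi+\phi*\nu'}+2I(\nu')\to0.$$

Fix $T$ so that the left side is below $s$, and then $k$ so that $k^2(2+|\nu'|)\le s$. By subadditivity of $I$, the minimum is at most $2s$ for all $D\ge T$. In particular $|\nu_D|$ is bounded. Also

$$2\phi(0)\le\int|f'|\le(2s|\Pi_*|)^{1/2}.$$

Thus $|\Pi_*|\ge1/(\pi s)$ and $|\nu_D|/|\Pi_*|\ge1-3\pi s>\varepsilon$.

It remains to show that $H_{\Pi_*}>0$ on $|\theta|\ge D$ for large $D$; analyticity then makes $Z_*$ finite. The two sides are alike, so we treat the right one and translate $D$ to the origin. By Jensen's inequality,

$$\psi^2+|\psi'|\le1+E[(x-\theta)^2\mid x]\le1+2\log\frac{\phi(0)|\Pi_*|}{f(x)}.$$

Hence $|W_{\Pi_*}(x)|\le C(1+x^2)$ in the new coordinates, uniformly in $D$.

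Let $\ell=\frac k2e^{-k|\theta|}d\theta$, and let $p(x)$ be the posterior probability of $\theta>0$ under $\ell$. Then $\psi_\ell=k(2p-1)$, and

$$W_\ell=4k^2p(1-p)+4kp'\ \ge\ c_4\,\phi(|x|+1)>0. \tag{3.2}$$

*The support of $\nu_D$ recedes to $-\infty$.* If not, then along a subsequence $\nu_D$ converges vaguely to a finite measure $\nu$, and support points converge to some $\theta_0$. By dominated convergence, $H_{\Pi_*}\to H_{\ell+\nu}$ locally uniformly. So $H_{\ell+\nu}$ vanishes at $\theta_0$ and on the support of $\nu$. The Bayes properties of the rules for $\ell$ and for $\ell+\nu$ together give $\int R_{\ell+\nu}\,d\nu\le\int R_\ell\,d\nu$, that is, $\int H_\ell\,d\nu\le0$. By (3.2), $\nu=0$. But then $H_\ell(\theta_0)=0$, contradicting (3.2).

*Positivity.* The signed measure $\Pi_*-\ell$ now has bounded variation and is supported in $(-\infty,-T_D]$, with $T_D\to\infty$. So $\eta=\phi*(\Pi_*-\ell)/\phi*\ell$ and its first two derivatives are $o(\phi(|x|+1))$ as $D\to\infty$, uniformly on any fixed half line $x\ge-T'$. By (2.2) and (3.2), $W_{\Pi_*}\ge W_\ell/2$ on that half line for large $D$. For $\theta\ge0$,

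$$\frac{H_{\Pi_*}(\theta)}{\phi(\theta)}=\int W_{\Pi_*}e^{\theta x-x^2/2}dx\ge\frac12\int_0^1W_\ell\, e^{-x^2/2}dx-C\int_{-\infty}^{-T'}(1+x^2)e^{-x^2/2}dx.$$

This is positive if $T'$ is large. □

**Proof of Theorems 2 and 3:** We treat two cases together.

*Case A (Theorem 2).* Here $\Pi_*=e^{-k|\theta|}d\theta$, $c_*=1$, $D=0$ and $Z_*=\emptyset$. We shall let $k\downarrow0$, and all constants are uniform in $k\in[0,1]$. The value $k=0$ is used only as a limit in the formulas.

*Case B (Theorem 3).* Here $k$, $\Pi_*$ and $Z_*$ are fixed, as in Lemma 3.

Write $f_*,\psi_*,W_*,H_*$ for the functions belonging to $\Pi_*$. Put $\Gamma=S\cup Z_*\cup\{\gamma_n^+\}\cup\{-\gamma_n^-\}$. Let $U=\mathbb R\setminus\Gamma$ in Case A and $U=\mathbb R\setminus Z_*$ in Case B.

Choose $M>D+1$, with $\pm M\notin\Gamma$, so that all points of $\Gamma$ outside the two sequences lie in $(-M,M)$. Let $\chi_+$ be smooth and nondecreasing, equal to $0$ on $(-\infty,M]$ and to $1$ on $[M+1,\infty)$. Put $\chi_-(\theta)=\chi_+(-\theta)$ and $\chi_0=1-\chi_+-\chi_-$.

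Let $\mathcal X$ be the Banach space of $C^2$ functions $u$ such that $e^{0.13\theta^2}u^{(j)}\to0$ at $\pm\infty$ for $j\le2$, with norm

$$\|u\|=\max_{j\le2}\sup_\theta e^{0.13\theta^2}|u^{(j)}(\theta)|.$$

The exponent is chosen so that $1/8<0.13<2/15$. For a signed measure $\mu$, put

$$\eta_\mu=\frac{\phi*\mu}{f_*},\qquad\|\eta\|_*=\max_{j\le2}\sup_xe^{x^2/11}|\eta^{(j)}(x)|,\qquad A\mu=-2\phi*(\eta_\mu''-\psi_*\eta_\mu').$$

By (2.2),

$$H_{\Pi_*+\mu}=H_*+A\mu+\phi*N(\eta_\mu). \tag{3.3}$$

The function $\psi_*$ is bounded, and convolution with $\phi$ turns $e^{-2x^2/11}$ into a multiple of $e^{-2\theta^2/15}$. So, when $\|\eta_1\|_*,\|\eta_2\|_*\le1/2$,

$$\|\phi*N(\eta_1)-\phi*N(\eta_2)\|\le C(\|\eta_1\|_*+\|\eta_2\|_*)\,\|\eta_1-\eta_2\|_*. \tag{3.4}$$

A *tail perturbation* is a continuous function $q$, vanishing on $[-M,M]$, for which $[q]=\sup|q|+\|\eta_{q\Pi_*}\|_*$ is finite. We write $Aq$ for $A(q\Pi_*)$. A function is *negligible* if it is $O(e^{-x^2/2+C|x|})$.

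*Step 1: interpolation.* Let $P$ be the product in (E.2) with $\lambda_n=\gamma_n^2$, where $\gamma_n=\gamma_n^+$. Define

$$G_+(z)=e^{-z^2/8}P(z^2)^2,\qquad G_n(z)=G_+(z)/(z-\gamma_n)^2,$$

and define $G_-$ likewise from $\gamma_n^-$. By (E.2),

$$\log|G_+(z)|\le\frac{y^2}4-\frac{(|x|-|y|)^2}8-\Big(\frac14-4\pi d\Big)|xy|+o(|z|^2). \tag{3.5}$$

Here $4\pi d<1/4$ by (3.1); this is where the threshold enters.

Let $\mathcal G$ be the space of entire functions, real on the real line, with

$$\|g\|_{\mathcal G}=\sup_z|g(z)|\exp\{-y^2/4+(|x|-|y|)^2/9+\sigma|z|^2\}<\infty.$$

Fix $\sigma>0$ small. By (3.5) and the maximum principle on unit discs, the functions $G_\pm$, $G_n$ and $(z-\gamma_n)G_n$ form a bounded subset of $\mathcal G$.

Let $V_n$ be the interval of those $\theta\ge0$ whose nearest node is $\gamma_n$. By (2.3), (3.5) and Cauchy's estimates, for every $\tau>0$,

$$G_n(\theta)\ge c_\tau e^{-(1/8+\tau)\theta^2},\qquad|G_n^{(j)}(\theta)|\le C_\tau e^{-(1/8-\tau)\theta^2}\qquad(\theta\in V_n,\ j\le2),$$

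uniformly in $n$. Hence, for $u\in\mathcal X$,

$$|(u/G_n)^{(j)}(\theta)|\le C\|u\|e^{-\theta^2/250}\qquad(\theta\in V_n,\ j\le2). \tag{3.6}$$

Let $a_n$ and $b_n$ be the value and derivative of $u/G_n$ at $\gamma_n$, and set

$$g_+(z)=\sum_n\big(a_n+b_n(z-\gamma_n)\big)G_n(z).$$

This is linear in $u$, and

$$\|g_+\|_{\mathcal G}\le C\|u\|,\qquad|g_+-u|\le C\|u\|\,G_+\ \text{ on }[0,\infty). \tag{3.7}$$

The first bound follows from (3.6). For the second, let $\theta\in V_n$. By Taylor's formula and (3.6), the $n$th term differs from $u$ by $O(\|u\|G_+)$. For $m\ne n$, (3.1) gives $|\theta-\gamma_m|^{-1}\le C\gamma_m$, so the other terms also sum to $O(\|u\|G_+)$. Construct $g_-$ on the negative half line by reflection.

Now fix a smooth $G\ge0$ with zero set $\Gamma$ and $G''>0$ on $\Gamma$, equal to a positive multiple of $G_\pm$ on $\pm\theta\ge M$. By adding a nonnegative bump in $(-M,M)\setminus\Gamma$ and rescaling, we arrange that

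$$\int G=4,\qquad\int\theta\,G(\theta)\,d\theta=0. \tag{3.8}$$

*Step 2: producing a given tail.* Let $\|g\|_{\mathcal G}\le1$. By (2.4), $|g^{[2]}(x)|\le Ce^{-\sigma x^2}$ and $g^{[1]}=\phi*g^{[2]}$. Lemma 2 with $\alpha=\beta=1/3$ gives $|g^{[1]}(x)|\le Ce^{-x^2/11}$ for $x\ge0$.

With $j_k(s)=(1-e^{-ks})/k$ and $j_0(s)=s$, put

$$\tilde q(\theta)=-\frac12\int_0^\infty j_k(s)\,g^{[2]}(\theta+k+s)\,ds,$$

$$\tilde\eta(x)=(\phi*\tilde q)(x-k)=-\frac12\int_0^\infty j_k(s)\,g^{[1]}(x+s)\,ds.$$

Then $-2(\tilde\eta''-k\tilde\eta')=g^{[1]}$. The function $\tilde q$ is bounded on the right and grows at most linearly on the left. For $x\ge0$, the functions $\tilde\eta,\tilde\eta',\tilde\eta''$ are $O(e^{-x^2/11})$.

Take $q=\chi_+\tilde q$. With $f_+(x)=c_*e^{k^2/2-kx}$,

$$\eta:=\eta_{q\Pi_*}=\frac{f_+(x)}{f_*(x)}\,(\phi*q)(x-k).$$

On $x\ge0$, the functions $f_+/f_*-1$, $\psi_*-k$ and $\eta-\tilde\eta$ are negligible, together with their first two derivatives. On $x\le0$ the same is true of $\eta$. Therefore $[q]\le C$, and

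$$w=-2(\eta''-\psi_*\eta')-g^{[1]}1_{\{x>0\}}$$

is negligible. It follows that

$$Aq=\chi_+g+Kg,\qquad Kg=\phi*w+\big[\phi*(g^{[1]}1_{\{x>0\}})-\chi_+g\big], \tag{3.9}$$

where $Kg$ and its first three derivatives are bounded by $Ce^{-\theta^2/5}$. Cutting off and taking Fejér means shows that $K:\mathcal G\to\mathcal X$ is a norm limit of operators of finite rank.

In Case A, the formulas show that for each $x$ the value $w(x)$ is continuous at $k=0$, uniformly over $\|g\|_{\mathcal G}\le1$. By dominated convergence, $K$ is continuous at $k=0$ in operator norm. All of this applies on the left by reflection.

We draw two consequences. First, apply (3.9) to the two tails of $G$. This gives a tail perturbation $q^0$ with

$$[q^0]\le C,\qquad Aq^0=G+h^0,\qquad h^0\in\mathcal X. \tag{3.10}$$

Second, apply it to $g_\pm$. Using fixed disjoint bumps, define an operator $J$ of finite rank such that $\chi_0u-Ju$ has a fixed compact support and vanishes with its derivative on $\Gamma$. Then $|\chi_0u-Ju|\le C\|u\|G$. By (3.7) and (3.9), we obtain a tail perturbation $\hat q_u$, linear in $u$, with

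$$[\hat q_u]\le C\|u\|,\qquad|A\hat q_u-u-K_1u|\le C\|u\|\,G. \tag{3.11}$$

Here $K_1u$ is the sum of the two remainders in (3.9), minus $Ju$. So $K_1:\mathcal X\to\mathcal X$ is a norm limit of operators of finite rank. In Case A, both $h^0$ and $K_1$ are continuous at $k=0$.

*Step 3: removing the remainder.* Let $\mathcal D=C_c^\infty(M,M+1)$. We claim:

**(D.1)** In Case A with $k=0$, the closure of $A\mathcal D$ in $\mathcal X$ contains every $h$ with $\int h=\int\theta h=0$.

**(D.2)** In Case A with $k=0$, and in Case B, $A\mathcal D+C_c^\infty(U)$ is dense in $\mathcal X$.

Let $\Lambda\in\mathcal X^*$ annihilate $A\mathcal D$, and put $v(x)=\Lambda(\phi(\cdot-x))$. Then $v$ and its derivatives are $O(e^{x^2/5})$. Since $C_c^\infty$ is dense in $\mathcal X$, we may regard $\Lambda$ as a distribution. It is determined by $v$, by uniqueness of the Laplace transform of $e^{-\theta^2/2}\Lambda$.

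For $q\in\mathcal D$, the function $\eta_{q\Pi_*}$ and its derivatives are negligible. Integration by parts gives

$$0=\Lambda(Aq)=-2\int\Big[\phi*\frac{(v'+\psi_*v)'}{f_*}\Big]\,q\,d\Pi_*.$$

The bracket is analytic and vanishes on an interval, so it vanishes identically. Hence $v'+\psi_*v$ is constant.

In Case A with $k=0$ we have $\psi_*=0$. So $v$ is affine, and $\Lambda$ is integration against this affine function. The Hahn–Banach theorem gives (D.1). If $\Lambda$ also annihilates $C_c^\infty(U)$, the affine function is zero, which gives (D.2).

In Case B, if $\Lambda$ also annihilates $C_c^\infty(U)$, it is supported on the finite set $Z_*$. Then $v$ and $v'$ are negligible, so $v'+\psi_*v=0$ and $v$ is a multiple of $f_*$. As $f_*$ has exponential tails, $v=0$. This completes the proof of (D.2).

By (D.2), there are finitely many $l_i\in\mathcal X^*$, $q_i\in\mathcal D$ and $p_i\in C_c^\infty(U)$ such that

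$$Qu=K_1u-\sum_il_i(u)(Aq_i+p_i)$$

has $\|Q\|\le1/8$. In Case A we choose them at $k=0$ and keep them fixed, so that $\|Q\|\le1/4$ for all small $k$.

Let $U_0\subset U$ be a compact set containing the supports of the $p_i$, and put $q_u=\hat q_u-\sum l_i(u)q_i$. Then (3.11) becomes

$$[q_u]\le C\|u\|,\qquad|Aq_u-u-Qu|\le C_1\|u\|\,(G+1_{U_0}),\qquad\|Q\|\le\tfrac14. \tag{3.12}$$

*Step 4: an approximate solution.* We show that there is $c_0>0$ with the following property. For each $\zeta>0$ there is $q'\in\mathcal D$ such that, for all small $\kappa>0$ (with $k=\kappa$ in Case A),

$$H_*+\kappa A(q^0+q')=B+\rho,\qquad\|\rho\|\le\zeta\kappa,\qquad B\ge c_0\kappa\,(G+1_{U_0}). \tag{3.13}$$

In Case A, the identity in (3.2) gives $W_*/k\to4\phi$ pointwise as $k\downarrow0$, under a common negligible bound. Hence $H_*/k\to4\phi_2$ in $\mathcal X$.

At $k=0$, $Aq^0$ has the form $-2\phi*\eta''$ with $\|\eta\|_*<\infty$, so its moments of orders $0$ and $1$ vanish. By (3.8) and (3.10), so do those of $4\phi_2+h^0$. By (D.1), choose $q'$ with $\|4\phi_2+h^0+Aq'\|<\zeta$ at $k=0$. Continuity in $k$ gives (3.13) with $B=\kappa G$, since $G$ is bounded away from zero on $U_0$. This $B$ vanishes on $S$.

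In Case B, use (D.2) to choose $q'$ and $p\in C_c^\infty(U)$ with $\|h^0+Aq'-p\|\le\zeta/2$. Since $H_*>0$ on $U$, we have $H_*\ge\kappa(|p|+1_{U_0})$ for small $\kappa$. Also $H_*\in\mathcal X$, because $W_*$ is negligible.

Let $\chi^T(\theta)=1-\chi_+(|\theta|-T+M)$. Choose $T=T(\kappa)>M$ so large that $\chi^T=1$ on $U_0$ and on the support of $p$, and $\|(1-\chi^T)H_*\|\le\zeta\kappa/2$. Then (3.13) holds with $c_0=1$ and

$$B=\chi^TH_*+\kappa(G+p).$$

This $B$ vanishes on $Z_*$ and on $S_T=S\cap\{|\theta|>T+1\}$.

*Step 5: the exact solution.* Fix $\zeta$ with $4C_1\zeta\le c_0/2$. In Case A, $\nu$ is the given measure. In Case B, let $\nu$ be any measure with support $S_T$ and $\int e^{\theta^2}d\nu\le1$; it is zero if $S_T$ is empty. In both cases $\eta_\nu$ and its first two derivatives are $O(e^{-x^2/3+C|x|})$. So $\|\eta_\nu\|_*$ and $\|A\nu\|$ are bounded independently of $\kappa$.

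For $0\le t\le\kappa^2$ and $\|u\|\le4\zeta\kappa$, put

$$\mu=\big(\kappa(q^0+q')+q_u\big)\Pi_*+t\nu,\qquad \Psi(u)=-Qu-\rho-tA\nu-\phi*N(\eta_\mu).$$

Here $\|\eta_\mu\|_*=O(\kappa)$. By (3.4), (3.12) and (3.13),

$$\|\Psi(u)\|\le2\zeta\kappa+O(\kappa^2),$$

and $\Psi$ has Lipschitz constant at most $1/4+O(\kappa)$. For small $\kappa$ it is a contraction of the ball. Its fixed point $u$ depends continuously on $t$.

Let $\Pi=\Pi_*+\mu$ at the fixed point. This is a positive finite measure, because the tail perturbation is uniformly $O(\kappa)$. By (3.3), (3.13) and $u=\Psi(u)$,

$$H_\Pi=B+(Aq_u-u-Qu).$$

By (3.12) and the choice of $\zeta$,

$$\tfrac12B\le H_\Pi\le\tfrac32B. \tag{3.14}$$

Thus $R_\Pi\le1+k^2$ everywhere, with equality wherever $B$ vanishes.

In Case A, $\Pi=\Pi^c+t\nu$, where $\Pi^c$ has a positive continuous density. Put

$$\Pi_0=\Pi^c/|\Pi^c|,\qquad\varepsilon=t/(t+|\Pi^c|).$$

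For $t>0$, Lemma 1 and (3.14) show that $\nu$ is the unique solution of (1.3). As $t$ runs over $[0,\kappa^2]$, $\varepsilon$ moves continuously from $0$ to a positive value $\varepsilon_0$. This proves Theorem 2.

In Case B, take $t=\kappa^2$ and let $m=\Pi_*|_{Z_*}+t\nu$. Then $m\le\Pi$. By Lemma 3, $|m|>\varepsilon|\Pi|$ when $\kappa$ is small. Hence

$$\nu_0=\frac m{|m|},\qquad\Pi_0=\frac{\Pi/|\Pi|-\varepsilon\nu_0}{1-\varepsilon}$$

are probability measures. By Lemma 1 and (3.14), $\nu_0$ is the unique solution of (1.3). Its support consists of $S_T$ and a subset of the finite set $Z_*$. This proves Theorem 3. □
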